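# Self-Tuned Smoothing for Shallow Convex Circuits over Structured Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth convex loss of a linear predictor $\mathbf X\beta$ plus a non-smooth structured penalty. The penalty may be any convex circuit of nonlinear depth $H$ whose nonlinear gates have bounded dimension and bounded barrier parameter. The domain may be any set built from points and ellipsoids by Minkowski sums and $r$ nested convex hulls. This includes boxes, $\ell_1$ balls and the usual mixed-norm balls. We give a deterministic smoothing method that reaches accuracy $\epsilon$ in
$$\Lambda^{O(r+1)}\left(\frac{\Delta}{\sqrt\epsilon}+H^3\Big(1+\frac V\epsilon\Big)\right)$$
passes over the input, counting each gate subproblem as one operation. Here $\Delta$ is the diameter of the set of predictions, $V$ is the oscillation of the penalty on a constant enlargement of the domain, and $\Lambda$ is a logarithm of the problem's size and scale over $\epsilon$. No operator norm or prox-diameter appears.

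As a consequence, zero-sum perfect-recall games with payoffs in $[0,1]$ and boundedly many moves per player can be solved to fixed accuracy in a number of iterations polylogarithmic in the game size. It also follows that private-coin refereed games with a constant number of rounds decide exactly PSPACE.

## 1 Introduction

Chen, Lin, Kim, Carbonell and Xing [7] sought a single cheap method for a broad class of structured sparse learning problems. They wrote the overlapping group lasso and graph-guided fusion penalties as $\max_{\alpha\in\mathcal Q}\alpha^TC\beta$ and applied Nesterov's smoothing [18]. Their method needs
$$O\left(\|\beta^*-\beta^0\|_2\Big(\sqrt{\lambda_{\max}(\mathbf X^T\mathbf X)/\epsilon}+\sqrt D\,\|C\|/\epsilon\Big)\right)\tag{1}$$
iterations, where $2D$ is the number of groups or edges. They point out that $D$ makes the rate depend on the size of the problem.

This dependence is hard to remove in the non-Euclidean geometries of sparse learning. On the cube $[-1,1]^J$, every prox-function that is 1-strongly convex in the $\ell_\infty$ norm has range of order at least $J$ [23]. A black-box method needs order $J$ subgradients there even for constant relative accuracy [17]. Area convexity [22] avoids this obstacle for certain bilinear problems, through regularizers designed for the particular pair of primal and dual sets.

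In this paper we remove the polynomial size dependence for penalties and domains that are both built by composition, provided the penalty has polylogarithmic depth and the domain has a bounded number of nested hulls. The main features are as follows.

(a) The rate is $1/\epsilon$ for the penalty and $1/\sqrt\epsilon$ for the loss. Apart from depth, gate parameters and logarithms, it depends only on two affine-invariant quantities (Theorem 1).

(b) An iteration uses one gradient of the loss and a constant number of passes over the descriptions of the penalty and the domain.

(c) Each gate tunes its own smoothing parameter, and each part of the domain tunes its own step size.

(d) The domain need not be symmetric. The method therefore covers sequential games as well as uni- and multi-task regression (Section 5).

## 2 Preliminary

We consider
$$\min_{\beta\in\mathcal K}f(\beta)\equiv g(\beta)+\Omega(\beta),\qquad \mathcal K\subset\mathbb R^J,\tag{2}$$
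with optimal value $f^*$. The loss $g$ is convex and differentiable, and for some matrix $\mathbf X$ it satisfies
$$g(\beta+d)\le g(\beta)+\langle\nabla g(\beta),d\rangle+\tfrac12\|\mathbf Xd\|_2^2.\tag{3}$$
The squared and logistic losses qualify. Any $\ell_1$ term is included in $\Omega$.

**[1] Convex Circuits.** A circuit is a directed acyclic graph whose leaves are $\beta_1,\dots,\beta_J$ and the constant 1. Every other node $v$ is a *gate*, which has a compact convex set $\mathcal Q_v$ and computes
$$f_v(\beta)=\max_{\alpha\in\mathcal Q_v}\langle\alpha,f_{\rm in}(\beta)\rangle.\tag{4}$$
The subscript "in" denotes the vector indexed by the inputs of the gate under discussion. The output node computes $\Omega$. A gate is *linear* if $\mathcal Q_v$ is a point, and *nonlinear* otherwise.

The *level* $h(v)$ is the largest number of nonlinear gates on a path ending at $v$, and $H\ge1$ bounds all levels. Nodes of level 0 are affine. We require $\alpha_i\ge0$ on $\mathcal Q_v$ whenever input $i$ has positive level. This is the composition rule of disciplined convex programming [13], and it makes every $f_v$ convex.

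Linear gates have arbitrary fan-in. At a nonlinear gate we assume that $\dim\mathcal Q_v\le k$ and that a $\nu$-self-concordant barrier $b_v$ on the relative interior of $\mathcal Q_v$ is given, with $\min b_v=0$ and $\nu\ge1$.

The maximum of two inputs has $k=1$, $\nu=2$. The Euclidean norm of two nonnegative inputs uses a quarter disc and has $k=2$, $\nu=3$. Longer maxima and norms are balanced trees of these gates. Both penalties of [7] thus have circuits of linear size and at most logarithmic depth.

**[2] Structured Domains.** The domain is described by a rooted tree with $n$ nodes.

- A leaf $x$ represents an ellipsoid $\{a_x+A_x\zeta:\|\zeta\|_2\le1\}$, possibly a point.
- A *sum node* represents the Minkowski sum of its children.
- A *hull node* represents the convex hull of the union of its two or more children.

The root represents $\mathcal K$, and $r$ is the largest number of hull nodes on a root-to-leaf path. Fan-in is unrestricted. Euclidean balls and boxes have $r=0$. The $\ell_1$ ball, the $\ell_1/\ell_2$ and $\ell_1/\ell_\infty$ balls for disjoint groups, and products of these have $r=1$.

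A point of $\mathcal K$ is specified by a vector $\zeta$ at each leaf and a probability vector $p$ at each hull node. Let $\beta^0$ be the point with every $\zeta=0$ and every $p$ uniform. Put
$$\mathcal B=\mathcal K-\mathcal K,\qquad \Delta=\max_{d\in\mathcal B}\|\mathbf Xd\|_2,\qquad V=\max_{\beta^0+2\mathcal B}\Omega-\min_{\beta^0+2\mathcal B}\Omega.$$
The input size $S$ counts the wires of the circuit, the nodes of the tree, and the nonzero entries of all $a_x$ and $A_x$.

## 3 Self-Tuned Smoothing

We first rewrite and smooth the circuit. We then construct a primal step whose iterates move little in a Gaussian sense, and show that such iterates need little smoothing.

### 3.1 Reformulation of the Penalty

A *policy* $\pi=(\alpha_v)$ selects a point of each $\mathcal Q_v$. It defines affine functions $\ell^\pi_v=\langle\alpha_v,\ell^\pi_{\rm in}\rangle$, with $\ell^\pi_v=f_v$ at the leaves. We have $\ell_v^\pi\le f_v$, with equality at $\beta$ when $\pi$ consists of maximizers in (4) at $\beta$. We omit the subscript at the output node, so $\Omega=\max_\pi\ell^\pi$.

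For numbers $x=(x_v)$, set $\Sigma^\pi_v[x]=0$ at the leaves and
$$\Sigma^\pi_v[x]=\langle\alpha_v,\Sigma^\pi_{\rm in}[x]\rangle+x_v\mathbf 1\{v\text{ is nonlinear}\}$$
at the gates. This is a linear form in $x$ with nonnegative coefficients.

**Lemma 1.** *Suppose $x\ge0$, $x_v=0$ at level 0, and $x_v\ge\langle\alpha_v,x_{\rm in}\rangle$ at every gate. Then $\Sigma^\pi_v[x]\le h(v)x_v$.*

*Proof.* Use induction in topological order. At a nonlinear gate, $\Sigma_v^\pi[x]\le(h(v)-1)\langle\alpha_v,x_{\rm in}\rangle+x_v\le h(v)x_v$. At a linear gate, $\Sigma_v^\pi[x]\le h(v)\langle\alpha_v,x_{\rm in}\rangle\le h(v)x_v$. ∎

We need one crude scale bound, which affects the rate only through its logarithm. Fix $\epsilon>0$. Let $U\ge\epsilon$ be such that, for all policies $\pi$ and all $w,\beta,\beta'\in\mathcal K$,
$$\langle\nabla g(w)+\nabla\ell^\pi,\beta-\beta'\rangle\le U,\qquad \Omega(\beta)-\ell^\pi(\beta)\le U,\qquad \epsilon\,\Sigma^\pi[\mathbf 1]\le U.\tag{5}$$
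Set
$$\Lambda=\lceil\log_2(32nHU/\epsilon)\rceil,\qquad \kappa=1+\nu\Lambda,\qquad \epsilon_0=\epsilon/(8n).$$

### 3.2 Smooth Approximation of the Penalty

Give each nonlinear gate a parameter $\mu_v>0$, and replace its operation by $\varphi_{v,\mu_v}$, where
$$\varphi_{v,\mu}(y)=\max_\alpha\ \big\{\langle\alpha,y\rangle-\mu(1+b_v(\alpha))\big\}.\tag{6}$$
This function is convex and is nondecreasing in the inputs of positive level. Since $b_v\ge0$,
$$\varphi_{v,\mu+\delta}\le\varphi_{v,\mu}-\delta\qquad(\delta\ge0).\tag{7}$$
Let $F_v^\mu$ be the node functions of the smoothed circuit. They satisfy $F_v^\mu\le f_v$ and are nonincreasing in every parameter.

For a policy in the relative interiors, let $L^{\pi,\mu}_v$ follow the recursion for $\ell^\pi_v$, with $\mu_v(1+b_v(\alpha_v))$ subtracted at each nonlinear gate. Then
$$L^{\pi,\mu}_v=\ell^\pi_v-\Sigma^\pi_v\big[\mu(1+b(\alpha))\big]\le F_v^\mu.\tag{8}$$
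Equality holds at $\beta$ if $\pi$ consists of the maximizers in (6) at $\beta$.

We use three standard facts about a $\nu$-self-concordant barrier $b$ on $\mathcal Q$ [20]. Write $\|h\|_\alpha^2=h^T\nabla^2b(\alpha)h$.

- (B1) The ellipsoid $\mathcal E(\alpha)=\{\alpha'\in\operatorname{aff}\mathcal Q:\|\alpha'-\alpha\|_\alpha\le1\}$ lies in $\mathcal Q$, and $|\langle\nabla b(\alpha),h\rangle|\le\sqrt\nu\|h\|_\alpha$.
- (B2) With $t=\|\alpha'-\alpha\|_\alpha$, we have $b(\alpha')\ge b(\alpha)+\langle\nabla b(\alpha),\alpha'-\alpha\rangle+t-\ln(1+t)$.
- (B3) If $b(\alpha^c)=0$, then $b((1-\delta)\alpha'+\delta\alpha^c)\le\nu\ln(1/\delta)$ for all $\alpha'\in\mathcal Q$ and $0<\delta\le1$.

**Lemma 2.** *Let $\alpha$ attain (6) at $y$, and define the seminorm $|x|_\alpha=\max_{\alpha'\in\mathcal E(\alpha)}\langle\alpha'-\alpha,x\rangle$. Then:*

1. $|y|_\alpha\le\sqrt\nu\,\mu$.
2. *If $x$ is supported on inputs of positive level, then $|x|_\alpha\le\sum_i\alpha_i|x_i|$.*
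3. *If $|x|_\alpha\le\mu/2$, then $\varphi_{v,\mu}(y+x)\le\varphi_{v,\mu}(y)+\langle\alpha,x\rangle+|x|_\alpha^2/\mu$.*

*Proof.* Optimality gives $\langle y,h\rangle=\mu\langle\nabla b(\alpha),h\rangle$ for all $h$ parallel to $\mathcal Q_v$, so (B1) gives part 1.

The ellipsoid is symmetric about $\alpha$, and its $i$-th coordinate is nonnegative if input $i$ has positive level. Hence $|\alpha_i'-\alpha_i|\le\alpha_i$ on it, which gives part 2.

Let $u=|x|_\alpha/\mu\le1/2$. By (B2), the remainder in part 3 is at most
$$\mu\sup_{t\ge0}\{tu-t+\ln(1+t)\}=\mu(-u-\ln(1-u))\le\mu u^2.\qquad∎$$

### 3.3 The Primal Step

Consider the following online problem on a convex set. In round $t=0,\dots,T-1$, a loss vector $c^t$ is revealed, and *then* a point $x^{t+1}$ is chosen. The regret is $\max_x\sum_t\langle c^t,x^{t+1}-x\rangle$. Throughout this subsection, the oscillations of the losses on the set sum to at most $U$.

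We want almost no regret together with small *variation*,
$$\|x\|_{\rm var}=\max_t\|x^t\|_2+\Big(\sum_t\|x^{t+1}-x^t\|_2^2\Big)^{1/2}.$$
For a scalar sequence $a$, the product rule for differences gives $\|ax\|_{\rm var}\le\|a\|_{\rm var}\|x\|_{\rm var}$.

**[1] Unit Ball.** Start with $\zeta=0$ and $\eta=\epsilon_0$. Given $c$, play the projection $\zeta'$ of $\zeta-c/\eta$ onto the ball, and set $\eta'=\eta(1+\|\zeta'-\zeta\|_2^2/4)$.

**Proposition 1.** *The regret is at most $\epsilon_0$, and $\|\zeta\|_{\rm var}\le1+2\sqrt\Lambda$.*

*Proof.* For $u$ in the ball, the projection inequality and $\|u-\zeta'\|^2\le4$ give
$$\langle c,\zeta'-u\rangle\le\tfrac\eta2\big(\|u-\zeta\|^2-\|u-\zeta'\|^2-\|\zeta'-\zeta\|^2\big)\le\tfrac\eta2\|u-\zeta\|^2-\tfrac{\eta'}2\|u-\zeta'\|^2.$$
This telescopes to the regret bound. Taking $u=\zeta$ in the first inequality gives $4(\eta'-\eta)\le\langle c,\zeta-\zeta'\rangle$. Hence $\eta\le\epsilon_0+U/4\le2^\Lambda\epsilon_0$ throughout. Since $x\le\log_2(1+x)$ on $[0,1]$, we get $\sum\|\zeta'-\zeta\|^2\le4\Lambda$. ∎

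**[2] Simplex with $l$ Vertices, $2\le l\le n$.** We use exponential weights and clip each weight at its previous record. The initial point is uniform, and the first epoch has $\eta=\epsilon_0/(2\ln l)$. Every epoch starts with $\Gamma=0$ and with the prior $\tilde p$ and the record $\bar p$ both uniform. Given $c$, play $p_i\propto\tilde p_ie^{-c_i/\eta}$. Then, with coordinatewise minima and maxima, set
$$a=\sum_i(p_i-\bar p_i)_+,\qquad \Gamma'=\Gamma+\mathrm{KL}(p\|\tilde p)+a,\qquad \tilde p'=\frac{\min(p,\bar p)}{1-a},\qquad \bar p'=\max(p,\bar p).$$
If $\Gamma'\ge5\ln l$, double $\eta$ and start a new epoch.

**Proposition 2.** *The regret is at most $\epsilon_0$, and $\sum_i\|p_i\|_{\rm var}=O(\Lambda^2)$. The same holds for any rule that never restarts when $\Gamma'<4\ln l$ and always restarts when $\Gamma'\ge6\ln l$.*

*Proof.* For every $i$,
$$(\langle c,p\rangle-c_i)/\eta=\ln(p_i/\tilde p_i)-\mathrm{KL}(p\|\tilde p).$$
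Also $\tilde p_i'\bar p_i'=p_i\bar p_i/(1-a)\ge e^ap_i\bar p_i$. Therefore
$$(\langle c,p\rangle-c_i)/\eta\le\ln(\tilde p_i'\bar p_i')-\ln(\tilde p_i\bar p_i)-(\Gamma'-\Gamma).$$
The product $\tilde p_i\bar p_i$ starts at $l^{-2}$ and never exceeds 1. The regret of an epoch is thus at most $\eta(2\ln l-\Gamma)$.

A completed epoch contributes at most $-2\eta\ln l$, and the unfinished one at most $2\eta\ln l$. Since $\eta$ doubles, the sum is at most $\epsilon_0$. No epoch has regret below $-U$, so a completed epoch has $2\eta\ln l\le U$. There are therefore $O(\Lambda)$ epochs.

Before the last round of an epoch we have $\Gamma\le6\ln l=O(\Lambda)$. The sum of the records grows by $a\le1$ in each round, so it stays $O(\Lambda)$. For consecutive plays $p,p'$ within an epoch,
$$\|\sqrt{p'}-\sqrt p\|_2^2\le2\,\mathrm{KL}(p'\|\tilde p')+2\|\tilde p'-p\|_1\le2\,\mathrm{KL}(p'\|\tilde p')+4a.$$
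The transitions into the first and last plays of an epoch contribute at most 2 each. Summing over epochs,
$$\sum_i\max_tp_i^t=O(\Lambda^2),\qquad \sum_t\|\sqrt{p^{t+1}}-\sqrt{p^t}\|_2^2=O(\Lambda^2).$$
Finally, $|p_i^{t+1}-p_i^t|\le2(\max_\tau p_i^\tau)^{1/2}\big|\sqrt{p_i^{t+1}}-\sqrt{p_i^t}\big|$. Cauchy–Schwarz over $i$ finishes the proof. ∎

**[3] General Domain.** Given $c$, traverse the tree upward.

- A leaf applies the ball rule to $A_x^Tc$ and reports $\langle c,a_x+A_x\zeta'\rangle$.
- A sum node adds its children's reports.
- A hull node applies the simplex rule to its children's reports, and reports their average under its new $p$.

A downward pass gives the point $z^{t+1}\in\mathcal K$. We have $z^0=\beta^0$, and a round costs $O(S)$ operations. Below, the $G_i$ are independent standard Gaussians.

**Proposition 3.** *The regret on $\mathcal K$ is at most $\epsilon/8$. Moreover, there is $\rho=(c_1\Lambda)^{2r+1}$, with $c_1$ an absolute constant, such that*
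$$\Pr\Big(\sum_iG_ix^i\in\rho\mathcal B\Big)\ge\frac{19}{20}$$
*for each of the following families:*

1. *the increments $x^t=z^{t+1}-z^t$;*
2. *any $M$ vectors $x^i=(y_i-y_i')/\sqrt M$ with $y_i,y_i'\in\operatorname{conv}\{z^0,\dots,z^T\}$.*

*Proof.* The difference set of every node lies in $\mathcal B$, so each local rule sees total oscillation at most $U$. Regrets add at a sum node. At a hull node, the regret is at most $\epsilon_0$ plus the largest regret of a child. The total is at most $n\epsilon_0$.

For the second claim, note that $\mathcal K$ consists of the points $\sum_{\text{leaves }x}(m_xa_x+A_xu_x)$ with $\|u_x\|_2\le m_x$. Here the masses $m_x$ are nonnegative, the root has mass 1, each child of a sum node inherits its mass, and the children of a hull node divide its mass. Put $u_x=0$ at internal nodes.

For $z^t$, the mass $m_x^t$ is the product of the probabilities on the path to $x$, and $u_x^t=m_x^t\zeta_x^t$ at a leaf. Let $m^\circ$ be the masses obtained from probabilities proportional to $\|p_i\|_{\rm var}$ at each hull node. The product rule and Propositions 1 and 2 give, with $c_2$ absolute,
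$$\|m_x\|_{\rm var}+\|u_x\|_{\rm var}\le(2+2\sqrt\Lambda)(c_2\Lambda^2)^r\,m_x^\circ.$$

Lift the vectors $x^i$ to these coordinates, using the same convex combinations in the second case. In both cases, the root of the sum of squares of the $m_x$-components is at most $2\|m_x\|_{\rm var}$, and likewise for $u_x$. Let $(\hat m,\hat u)$ be the lifted Gaussian sum.

Gaussian concentration gives $\|\sum G_iv_i\|_2\le(1+s)(\sum\|v_i\|_2^2)^{1/2}$ except with probability $e^{-s^2/2}$. Take $s=\sqrt{2\ln(40n)}$ and a union bound over $2n$ components. With probability at least $19/20$,
$$|\hat m_x|+\|\hat u_x\|_2\le\rho\,m_x^\circ\qquad\text{for all }x.$$
The vector $\hat m$ satisfies the homogeneous mass equations. Thus both $(m^\circ+\hat m/\rho,\hat u/\rho)$ and $(m^\circ,0)$ represent points of $\mathcal K$. Their difference is $\sum_iG_ix^i/\rho$. ∎

### 3.4 The Self-Tuned Smoothing Method

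After each step, a gate raises its parameter until its new value lies below its old tangent by a margin $q_v$. Gates further up use this margin to pay for their own curvature.

---

**Algorithm 1** Self-Tuned Smoothing

**Input:** the problem (2), $\epsilon$, $U$, and $\theta\in(0,1)$.

**Initialization:** Set $T=\lceil\Lambda/\theta\rceil$, $z^0=\beta^0$, $\mu_v^0=\mu_0=\epsilon^2/(16\kappa U)$ and $s_v^{-1}=0$. Let $(\bar\alpha_v)$ be maximizers in (4) at $\beta^0$, with affine functions $\bar\ell_v$.

**Iterate** for $t=0,\dots,T-1$:

1. Set $w^t=(1-\theta)\beta^t+\theta z^t$. Evaluate $F^t=F^{\mu^t}$ at $w^t$, obtaining the maximizers $\pi_t=(\alpha_v^t)$. Write $L_v^t=L_v^{\pi_t,\mu^t}$.

2. Let $\omega_t=\theta(1-\theta)^{T-1-t}$. Pass the loss $\omega_t(\nabla g(w^t)+\nabla L^t)$ to the primal step and obtain $z^{t+1}$. Set
$$\beta^{t+1}=(1-\theta)\beta^t+\theta z^{t+1},\qquad d^t=\beta^{t+1}-w^t=\theta(z^{t+1}-z^t).$$

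3. In topological order, compute $L_v^t(\beta^{t+1})$ and $\sigma_v^t=\langle\nabla\bar\ell_v,d^t\rangle$. Put $q_v=0$ at leaves and $q_v=\langle\alpha_v^t,q_{\rm in}\rangle$ at linear gates. At nonlinear gates, with $0/0=0$, put
$$e_v^t=\langle\alpha_v^t-\bar\alpha_v,\sigma^t_{\rm in}\rangle,\qquad s_v^t=\sqrt{(s_v^{t-1})^2+(e_v^t)^2},$$
$$q_v=\Big(1-\frac1{2H}\Big)\langle\alpha_v^t,q_{\rm in}\rangle+\frac{(e_v^t)^2}{s_v^t},$$
$$\mu_v^{t+1}=\mu_v^t+\Big[\varphi_{v,\mu_v^t}\big(L^t_{\rm in}(\beta^{t+1})-q_{\rm in}\big)-L_v^t(\beta^{t+1})+q_v\Big]_+.\tag{9}$$

**Output:** $\beta^T$.

---

All margins are nonnegative, and they vanish at level 0. Induction over the gates, using monotonicity, (7) and (9), gives
$$F_v^{t+1}(\beta^{t+1})\le L_v^t(\beta^{t+1})-q_v.\tag{10}$$

### 3.5 Convergence Rate and Time Complexity

**Theorem 1.** *Under the assumptions of Section 2 and (5), there is an absolute constant $c$ such that, if*
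$$\frac1\theta\ge(c\Lambda)^{2r+1}\frac{\Delta}{\sqrt\epsilon}+(c\Lambda)^{6r+6}\sqrt k\,\nu^{3/2}H^3\Big(1+\frac V\epsilon\Big),\tag{11}$$
*then Algorithm 1 returns $\beta^T\in\mathcal K$ with $f(\beta^T)-f^*\le\epsilon$. Each of its $\lceil\Lambda/\theta\rceil$ iterations uses one gradient of $g$, two solutions of (6) per nonlinear gate, and $O(S)$ other real operations.*

The cost statement follows by computing $\nabla L^t$ with back-propagation. Real operations include square roots, exponentials and logarithms. For a binary maximum, take $\alpha=(p,1-p)$ and $b=-\ln(4p(1-p))$. Then (6) has the closed-form solution
$$2p-1=\frac{y_1-y_2}{2\mu+\sqrt{(y_1-y_2)^2+4\mu^2}}.\tag{12}$$

For the proof, fix a complete run and translate so that $\beta^0=0$. Then $\mathcal K\subset\mathcal B$. By (11) we may assume $\theta\rho\le1/3$. Call $\beta^0,w^0,\beta^1,w^1,\dots,\beta^T$ the *path*. For an affine function $\ell$, let
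$$\|\ell\|_d=\Big(\sum_{t<T}\langle\nabla\ell,d^t\rangle^2\Big)^{1/2}.$$

The next lemma supplies one probability distribution against which every gate can be measured. It is used only in the analysis.

**Lemma 3.** *There are a symmetric random vector $\xi\in2\mathcal B$ and a number $1\le P=O(\Lambda\rho)$ with the following properties. Let $\ell,\ell'$ be affine minorants of a convex function $\phi$ on $\mathbb R^J$. Define the size $[\ell]=\mathbb E\phi(\xi)-\ell(0)$, and let $\vartheta=8\theta\rho$.*

1. $\|\ell-\ell'\|_d\le\vartheta([\ell]+[\ell'])$.
2. *If $\ell'\ge\ell$ at some point of the path, then $[\ell']\le P[\ell]$.*

*Proof.* Let $\xi_0=\sum_tG_td^t/(\theta\rho)$. By Proposition 3, it lies in $\mathcal B$ with probability at least $19/20$.

Each of the $2T$ increments of the path has the form $\theta(y-y')$ with $y,y'\in\operatorname{conv}\{z^t\}$. Put $M=\lfloor1/(3\theta\rho)\rfloor$. Split the path into $W=\lceil2T/M\rceil=O(\Lambda\rho)$ segments of $M$ increments, padding the last with zero increments. For the $j$-th segment $x_0,\dots,x_M$, let
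$$\xi_j=\tfrac32\Big(x_0+\sqrt M\sum_{i=1}^MG_i(x_i-x_{i-1})\Big).$$
By Proposition 3, $\xi_j\in2\mathcal B$ with probability at least $19/20$.

Choose $j=0$ with probability $1/2$, and otherwise choose $j$ uniformly from $1,\dots,W$. Let $\xi=\pm\xi_j$ with a random sign, replaced by 0 if it falls outside $2\mathcal B$. By symmetry, $[\ell]=\mathbb E(\phi-\ell)(\xi)$. Put $u=\ell'-\ell$.

For part 1, we have $\Pr(|G_1|\ge1/2)>0.6$. So with probability at least $1/2$, both $\xi_0\in\mathcal B$ and $|\langle\nabla u,\xi_0\rangle|\ge\|u\|_d/(2\theta\rho)$. Using symmetry again,
$$[\ell]+[\ell']\ge\mathbb E|u(\xi)|\ge\mathbb E|\langle\nabla u,\xi\rangle|\ge\|u\|_d/(8\theta\rho).$$

For part 2, suppose $u(x)\ge0$ at a point $x$ of segment $j$. The Gaussian $u(\xi_j)$ has mean $u(\frac32x_0)$. By Cauchy–Schwarz, its standard deviation is at least $|u(\frac32x)-u(\frac32x_0)|$. Since $\Pr(G_1\ge1)>3/20$, with probability at least $1/10$ both $\xi_j\in2\mathcal B$ and $u(\xi_j)\ge u(\frac32x)$. As $u_+\le\phi-\ell$,
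$$u(\tfrac32x)\le40W\,\mathbb Eu(\xi)_+\le40W[\ell].$$
Finally, $0\le3u(x)=2u(\frac32x)+u(0)$. Hence $[\ell']=[\ell]-u(0)\le(1+80W)[\ell]$. ∎

From now on, sizes at node $v$ are taken with $\phi=f_v$. Let
$$A_v^t=[L_v^t],\qquad \chi=4\sqrt{k\nu}\,\vartheta P,$$
and at a nonlinear gate let $\psi_v^t=|\sigma^t_{\rm in}|_{\alpha_v^t}$.

**Lemma 4.** *For each nonlinear gate $v$ and each $t<T$,*
$$s_v^t\le\chi A_v^t,\qquad \sum_{\tau\le t}(\psi_v^\tau)^2\le(\chi A_v^t)^2,\qquad \Sigma_v^{\pi_t}[s^t]\le\chi HA_v^t.$$

*Proof.* Write $A=A_v^t$. Since $L_v^t\le f_v-\mu_v^t$, we have $\mu_v^t\le A$. Let
$$\mathcal A=\{\bar\alpha_v\}\cup\bigcup_{\tau\le t}\mathcal E(\alpha_v^\tau).$$
For $\alpha\in\mathcal A$, the function $\ell_\alpha=\langle\alpha,\bar\ell_{\rm in}\rangle$ is a minorant of $f_v$. We claim that $[\ell_\alpha]\le2\sqrt\nu PA$.

For $\alpha=\bar\alpha_v$, the minorant is exact at 0, so its size is at most $A$. For $\alpha\in\mathcal E(\alpha_v^\tau)$, consider the minorant $\ell'=\langle\alpha,L^\tau_{\rm in}\rangle$. The parameters only increase, so Lemma 2(1) gives
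$$\ell'(w^\tau)\ge F_v^\tau(w^\tau)-\sqrt\nu\mu_v^\tau\ge L_v^t(w^\tau)-\sqrt\nu\mu_v^t.$$
By Lemma 3(2), $[\ell']\le P(A+\sqrt\nu\mu_v^t)\le2\sqrt\nu PA$. Also $\bar\ell_{\rm in}(0)=f_{\rm in}(0)\ge L^\tau_{\rm in}(0)$, with equality at level 0. Thus $[\ell_\alpha]\le[\ell']$, which proves the claim.

Lemma 3(1) now gives
$$\sum_{j<T}\langle a,\sigma^j_{\rm in}\rangle^2\le(4\sqrt\nu\,\vartheta PA)^2\qquad\text{for all }a\in\mathcal A-\mathcal A.$$
Let $y_j$ be the projection of $\sigma^j_{\rm in}$ onto the subspace parallel to $\mathcal Q_v$, and let $Y=\sum_jy_jy_j^T$. Then $\langle a,y_j\rangle^2\le(a^TYa)(y_j^TY^+y_j)$ and $\sum_jy_j^TY^+y_j=\operatorname{rank}Y\le k$. Consequently
$$\sum_{j<T}\ \sup_{a\in\mathcal A-\mathcal A}\langle a,\sigma^j_{\rm in}\rangle^2\le(\chi A)^2.$$
For $j\le t$, the $j$-th term dominates both $(e_v^j)^2$ and $(\psi_v^j)^2$. This proves the first two bounds.

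At every gate $f_v-L_v^t\ge\langle\alpha_v^t,f_{\rm in}-L^t_{\rm in}\rangle$, so Lemma 1 applies to $A^t$ and $\pi_t$. This gives the third bound. ∎

**Lemma 5.** *At every nonlinear gate, $\mu_v^T\le\mu_0+37\chi H^2\max_{t<T}A_v^t$.*

*Proof.* Let $\hat A=\max_{t<T}A_v^t$. Fix a round and drop its index. Let $\delta$ be the increase in (9), and let $\bar\Sigma[x]=\Sigma_v^{\pi_t}[x]-x_v$. Put
$$\bar q=\langle\alpha_v,q_{\rm in}\rangle,\qquad \bar e=\bar\Sigma[\,|e|\,],\qquad \bar s=\bar\Sigma[s].$$
Since $(1-\frac1{2H})^H\ge\frac12$, the recursion for $q$ gives $\frac12\bar\Sigma[e^2/s]\le\bar q\le\bar\Sigma[e^2/s]$. Using $|e|\le s$, Cauchy–Schwarz and Lemma 4, we obtain
$$\bar q\le\bar e\le\bar s\le\chi H\hat A,\qquad \bar e^2\le2\bar q\bar s,\qquad q_v\le\chi H\hat A.\tag{13}$$

*A bound for every round.* Let $\alpha'$ attain (6) at $L_{\rm in}(\beta^{t+1})$. The function $L'=\langle\alpha',L_{\rm in}\rangle-\mu_v(1+b_v(\alpha'))$ is a minorant of $f_v$. It satisfies $L'\le L_v$ at $w^t$ and $L'\ge L_v$ at $\beta^{t+1}$. By Lemma 3,
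$$(L'-L_v)(\beta^{t+1})\le\|L'-L_v\|_d\le\vartheta(1+P)\hat A\le\chi\hat A.$$
Monotonicity of $\varphi$ then gives $\delta\le\chi\hat A+q_v\le2\chi H\hat A$.

*A bound when $\mu_v>\Theta:=32\chi H^2\hat A$.* For each node $u$, put $E_u=\langle\nabla L_u-\nabla\bar\ell_u,d^t\rangle$. The recursions give $E_u=\Sigma_u^{\pi_t}[e]$. The argument of $\varphi$ in (9) equals $F_{\rm in}(w^t)+x$, where $x=\sigma_{\rm in}+E_{\rm in}-q_{\rm in}$. Lemma 2(2) and (13) give
$$|x|_{\alpha_v}\le\psi_v+2\bar e\le3\chi H\hat A\le\mu_v/2.$$
By Lemma 2(3), the expression inside the brackets of (9) is at most
$$\frac{(\psi_v+2\bar e)^2}{\mu_v}-\bar q+q_v\le\frac{2\psi_v^2}{\mu_v}+\frac{16\bar q\bar s}{\mu_v}-\frac{\bar q}{2H}+\frac{e_v^2}{s_v}\le\frac{2\psi_v^2}{\Theta}+\frac{e_v^2}{s_v}.$$
Since $\sum_t(e_v^t)^2/s_v^t\le2s_v^{T-1}$, Lemma 4 bounds the total increase over all such rounds by $3\chi\hat A$.

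Combining the two bounds, $\mu_v^T\le\max\{\mu_0,\Theta+2\chi H\hat A\}+3\chi\hat A$, which implies the lemma. ∎

**Proof of Theorem 1.** We bound the optimization error and the smoothing error separately.

*(i) Optimization error.* Let $\Phi_t=g+F^t$, and let
$$\mathcal M_t(\beta)=g(w^t)+\langle\nabla g(w^t),\beta-w^t\rangle+L^t(\beta).$$
This function is affine, and $\mathcal M_t\le\Phi_t\le f$. By (3) and (10),
$$\Phi_{t+1}(\beta^{t+1})\le(1-\theta)\Phi_t(\beta^t)+\theta\mathcal M_t(z^{t+1})+\tfrac12\|\mathbf Xd^t\|_2^2.$$
We have $\sum_t\omega_t=1-(1-\theta)^T$. Convexity and (5) give $f(\beta^0)-f^*\le U$, and (5) shows that the losses in step 2 have total oscillation at most $U$. Unrolling and applying the regret bound of Proposition 3,
$$\Phi_T(\beta^T)\le f^*+e^{-\Lambda}U+\epsilon/8+\tfrac12\sum_t\|\mathbf Xd^t\|_2^2.$$

The last sum is the mean of $Y=\|\mathbf X\sum_tG_td^t\|_2^2$. Since $\mathbb EY^2\le3(\mathbb EY)^2$, the Paley–Zygmund inequality gives $\Pr(Y\ge\mathbb EY/2)\ge1/12$. Proposition 3 gives $\Pr(Y\le\theta^2\rho^2\Delta^2)\ge19/20$. These events intersect, so $\mathbb EY/2\le\theta^2\rho^2\Delta^2$. By (11) this is at most $\epsilon/8$. Thus
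$$g(\beta^T)+F^T(\beta^T)\le f^*+9\epsilon/32.\tag{14}$$

*(ii) Smoothing error.* Let $\alpha_v^+$ be maximizers in (4) at $\beta^T$, and let $\alpha_v^c$ minimize $b_v$. Define a policy $\pi_*$ by
$$\alpha_v^*=(1-2^{-\Lambda})\alpha_v^++2^{-\Lambda}\alpha_v^c$$
at the nonlinear gates. By (B3), $1+b_v(\alpha_v^*)\le\kappa$.

No path contains two nonlinear gates of the same level, so $\ell^\pi$ is jointly affine in the choices made at any one level. Hence $\ell^*=\ell^{\pi_*}$ is an average of functions $\ell^\pi$ in which the policy $(\alpha_v^+)$ has weight at least $1-H2^{-\Lambda}$. By (5),
$$\Omega(\beta^T)-\ell^*(\beta^T)\le H2^{-\Lambda}U\le\epsilon/32.\tag{15}$$
Moreover,
$$\ell^*(0)=2\ell^*(\beta^T)-\ell^*(2\beta^T)\ge2\Omega(\beta^T)-\Omega(2\beta^T)-\epsilon/16.$$
Since $\xi$, $\beta^T$ and $2\beta^T$ lie in $2\mathcal B$, this gives $[\ell^*]\le2V+\epsilon/16$.

Let $L_v^*=L_v^{\pi_*,\mu^T}$ and $A_v^*=[L_v^*]$. Let $Z$ be the constant $\ell^*-L^*$ at the output. For every $t<T$,
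$$L_v^t(w^t)=F_v^t(w^t)\ge F_v^T(w^t)\ge L_v^*(w^t),$$
so $A_v^t\le PA_v^*$ by Lemma 3(2). Now use (8), Lemma 5, (5), and Lemma 1 for $A^*$ and $\pi_*$:
$$Z\le\kappa\Sigma^{\pi_*}[\mu^T]\le\frac\epsilon{16}+37\kappa\chi PH^2\,\Sigma^{\pi_*}[A^*]\le\frac\epsilon{16}+37\kappa\chi PH^3\Big(2V+\frac\epsilon{16}+Z\Big).$$
The coefficient $37\kappa\chi PH^3$ is $O(\theta\sqrt k\,\nu^{3/2}H^3\Lambda^3\rho^3)$. For large $c$, (11) makes it at most $\epsilon/(32(V+\epsilon))$. Then $Z\le\epsilon/8+Z/32$, so $Z\le\epsilon/4$.

Since $F^T\ge L^*$, (15) gives $\Omega(\beta^T)-F^T(\beta^T)\le9\epsilon/32$. Adding (14) proves the theorem. ∎

### 3.6 Summary and Discussions

Several ingredients have clear precedents.

- Barriers were used as prox-functions in [19], and acceleration by online learners with lookahead appears in [26].
- Raising a smoothing parameter by the observed linearization error is the idea of AdaHedge [8]. Our margins are related to second-order corrections [6], and the ball rule to AdaGrad [9].
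- The decomposition of regret over sums and hulls comes from counterfactual regret minimization [27] and regret circuits [10].
- The clipping rule is modeled on the pathwise form of Doob's maximal inequality [1].
- Foster, Rakhlin and Sridharan [12] connect regret to sums with random signs through martingale inequalities. That connection motivates Proposition 3 and Lemma 3.

The present argument combines a primal rule that controls the variation of every coordinate with a single distribution that converts this control into a bound at every gate. Those bounds add up to the oscillation of $\Omega$, so no product of layerwise Lipschitz constants appears outside the logarithm.

## 4 Related First-order Optimization Methods

General smoothing frameworks [2] and homotopy schemes [24] retain constants determined by a chosen norm and prox-function, as in (1).

The closest results in non-Euclidean geometry use area convexity. Sherman [22] obtained a nearly dimension-free $1/\epsilon$ rate for box-constrained $\ell_\infty$ regression and for a mixed-norm problem arising in multicommodity flow. Jambulapati and Tian [16] removed a logarithm for box-simplex games and treated box-spectraplex games. Further extensions cover mixed packing and covering [3] and composite constrained problems [5]. Where these methods apply, their logarithmic factors are much smaller than ours. Their guarantees concern specific bilinear geometries, whereas Theorem 1 allows composition on both sides.

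For sequential games, smoothing with dilated prox-functions [15] has rate $1/\epsilon$, and counterfactual regret minimization [27] has rate $1/\epsilon^2$. Their worst-case iteration bounds grow polynomially with the number of information sets, even when the players move only a few times.

The exponent of $1/\epsilon$ cannot be improved for deterministic methods that access a linear map only through matrix-vector products, already for bilinear problems on Euclidean balls [21].

## 5 Multi-task and Game Extensions

**[1] Structured Sparse Regression.** Consider $K\ge1$ tasks with loss $\frac12\|\mathbf Y-\mathbf X\mathbf B\|_F^2$. Restrict each column of $\mathbf B\in\mathbb R^{J\times K}$ to have $\ell_1$ norm at most $R$. Let $\bar x$ be the largest Euclidean norm of a column of $\mathbf X$.

**Corollary 1.** *Let $\Omega$ be a seminorm computed by a circuit of depth $H$ with $k,\nu=O(1)$. Let $\bar\omega$ be its largest value on a matrix with one entry 1 and all others 0. Then objective error $K\epsilon$, that is, $\epsilon$ per task, is reached in*
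$$\Lambda^{O(1)}\left(\frac{R\bar x}{\sqrt\epsilon}+H^3\Big(1+\frac{R\bar\omega}{\epsilon}\Big)\right)$$
*iterations.*

*Proof.* The domain is a sum of $K$ hulls of $2J$ points each, so $r=1$ and $\beta^0=0$. The triangle inequality gives $\Delta\le2\sqrt KR\bar x$ and $V\le4KR\bar\omega$. Apply Theorem 1 with accuracy $K\epsilon$. ∎

For a sum of group, fusion and $\ell_1$ penalties on inputs or outputs, $\bar\omega$ is the largest total weight of the terms containing one coefficient. For fixed $R$, $\bar x$ and $\bar\omega$, the numbers of features, tasks, groups and edges enter only through logarithms.

**[2] Sequential Games.** The strategy set of a player with perfect recall is a structured domain, and the opponent's best-response value is a convex circuit.

**Corollary 2.** *Consider a two-player zero-sum extensive-form game with perfect recall, $N$ nodes and payoffs in $[0,1]$. Suppose that on any play the minimizer moves at most $r$ times and the maximizer at most $h\ge1$ times. For $\epsilon\le1/2$, an $\epsilon$-optimal strategy for the minimizer is found in*
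$$\big(O(\log(N/\epsilon))\big)^{6r+10}\,h^3/\epsilon$$
*iterations. Each takes $O(N)$ real operations and parallel time $O((r+h)\log N)$.*

*Proof.* Use the sequence form [25], in which the payoff is $\beta^TAy$ and $A$ has at most $N$ nonzero entries. For a sequence $\sigma$ and an information set $I$ of the minimizer, define
$$\mathcal K_\sigma=\{\mathbf e_\sigma\}+\sum_{I\text{ directly after }\sigma}\mathcal K_I,\qquad \mathcal K_I=\operatorname{conv}\bigcup_{a\text{ available at }I}\mathcal K_{Ia}.$$
The strategy set is $\mathcal K_\emptyset$, which has at most $r$ nested hulls.

The function $\Omega(\beta)=\max_y\beta^TAy$ is computed by backward induction. The value of a maximizer's sequence $\tau$ is $(A^T\beta)_\tau$ plus, for each information set directly after $\tau$, the largest value among its extensions. Balanced trees of binary maxima give a circuit of size $O(N)$ with $H=O(h\log N)$.

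Every policy is a behavioral strategy. So $\ell^\pi$ takes values in $[0,1]$ on $\mathcal K$ and in $[-2,3]$ on $\beta^0+2\mathcal B$, and hence $V\le5$. The coefficients of $\Sigma^\pi$ are at most 1, so $U=O(N)$ satisfies (5). Apply Theorem 1 with $g=0$. All passes parallelize level by level. ∎

In a *refereed game* [11], a polynomial-time verifier with private coins exchanges private messages with two competing provers on a fixed schedule. The acceptance probability under optimal play is at least $2/3$ on yes-instances and at most $1/3$ on no-instances.

Feige and Kilian [11] proved that one round of questions and answers gives PSPACE, and that polynomially many rounds give EXP. Gutoski and Wu [14] obtained PSPACE when the verifier finishes with one prover before turning to the other. To our knowledge, the case of a constant number of interleaved rounds was open.

**Corollary 3.** *For every constant $r\ge1$, refereed games in which one designated prover answers at most $r$ questions decide exactly PSPACE. The other prover may answer polynomially many.*

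*Proof.* The one-round theorem of [11] shows that these games decide every language in PSPACE.

For the converse, let "poly" denote a polynomial in the input length. Pad messages to a fixed length, and let the designated prover be the minimizer, complementing the payoff if necessary. The game has perfect recall and $N=2^{\rm poly}$ nodes. Each entry of $A$ is a sum over the verifier's coin tosses. With $\epsilon=1/10$, Corollary 2 gives a uniform real computation of exponential size and polynomial depth, whose output $\Omega(\beta^T)$ is within $1/10$ of the value.

It remains to bound the precision. The reference policy $(\bar\alpha_v)$ can be found exactly, because all node values at $\beta^0$ are dyadic rationals with polynomially many bits. All leaves of the domain are points, so the ball rule is not needed. Store the weights of the simplex rule by their logarithms.

The quantities $\mu_v$, $\eta$ and $1-a$ are at least $2^{-\rm poly}$; for the last one, $1-a\ge1/l$ because $\bar p_i\ge1/l$. All stored numbers have magnitude at most $2^{\rm poly}$. Indeed, every $\ell_v^\pi$ lies in $[0,1]$ on $\mathcal K$, so (9) adds $O(N)$ per round, and a log-weight changes by $O(1/\eta+\ln l)$ per round.

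Apart from restart tests, the computation uses sums, products, division by $\eta$, minima, maxima, log-sum-exp, exponentials of nonpositive numbers, the gate formulas (6) and (12), and the maps
$$(s,e)\mapsto\sqrt{s^2+e^2},\qquad (s,e)\mapsto e^2/\sqrt{s^2+e^2}.$$
On the stated ranges, each is $2^{\rm poly}$-Lipschitz and can be evaluated to polynomially many bits in polynomial depth.

Run the algorithm in finite precision, and compare it with the exact run that makes the same restart decisions. Errors grow by at most $2^{\rm poly}$ in total, so polynomially many bits keep them below $1/100$. The exact run therefore obeys the tolerant restart rule of Proposition 2, and Theorem 1 applies to it. The computed output separates the two cases. Uniform Boolean circuits of polynomial depth can be evaluated in polynomial space [4]. ∎

A method of the same kind with polynomial dependence on $r$ would place refereed games with polynomially many rounds in PSPACE. By [11], that would imply PSPACE = EXP.

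## 6 Conclusions

For convex circuits of polylogarithmic depth with bounded gates, over domains with boundedly many nested hulls, smoothing attains the $1/\epsilon$ rate with only polylogarithmic dependence on problem size.

The result is theoretical. The powers of $\Lambda$ are large, and we report no experiments. Unlike the method of [7], Algorithm 1 does not produce exact zeros. We do not know the best dependence on $H$, or whether $V$ can be replaced by the oscillation on $\mathcal K$ itself.
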